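\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tf}{\tilde f}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\KL}{\operatorname{KL}}

\title{Admissible Noise for Derivative-Free Minimization of\\
Block-Smooth Convex Functions on Products of Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much error in the objective values a derivative-free method can tolerate on a product of $n$ simplices with $p$ vertices each. The objective is convex on the whole space and its block derivatives are $L$-Lipschitz in the $\ell_1$-norm. It can be evaluated anywhere, with an error that is a fixed function of the point bounded by $\Delta$. For $4\Delta\le\e\le nL/512$, we prove that the number of evaluations a randomized method needs to find an $\e$-solution is
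\[
\exp\left(\Theta\left(\frac{n^2L\Delta}{\e^2}\,
\ln\Big(1+p\min\Big\{\frac{\Delta}{\e},\frac{\e}{nL}\Big\}\Big)\right)\right),
\]
up to a factor polynomial in $n$, $p$ and $nL/\e$. In this range, the result determines the admissible error up to an absolute constant for every budget of evaluations above a fixed polynomial. For polynomial budgets, the admissible error is
$\max\{\e/(np),\ \e^{3/2}/(n\sqrt{pL}),\ \e^2/(n^2L)\}$
up to a logarithm. Given a bound on the gradient, this level is attained in polynomial time with evaluations at feasible points only. We also show that the accelerated derivative-free block-coordinate method of Dvurechensky, Gasnikov, Tyurin and Zholobov tolerates errors of order $\e^2/(n^2L)$. For simplices of sufficiently high dimension, no method with a polynomial budget improves on this by more than a constant factor.
\end{abstract}

\section*{Introduction}

In this paper, we study derivative-free minimization of a smooth convex function on a direct product of simplices, when each function value carries a bounded, possibly adversarial, error. The unifying framework of \cite{DGTZ} gives an accelerated block-coordinate method with entropy proximal setup for this problem. Suppose that there are $n$ simplices with $p$ vertices each and that all block Lipschitz constants equal $L$. By \cite[Subsection 4.6]{DGTZ}, the method reaches accuracy $\e$ if the error level satisfies
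\begin{equation}\label{eq:old}
\Delta\le\frac{\e^2}{144\,n^2p\,P_0^2}.
\end{equation}
Here $P_0^2$ measures the quality of the starting point. It is at least $nL\ln p$ if the method starts at the center and the solution is a vertex.

Our question is the following. \emph{How far can condition \eqref{eq:old} be relaxed, if we may use any randomized method and any given number $N$ of function values?} We allow evaluations outside the feasible set and consider the range $4\Delta\le\e\le nL/512$. For every $N$ above a fixed polynomial, we show that the largest admissible error in this range is, up to an absolute constant, the smaller of $\e$ and
\begin{equation}\label{eq:three}
\frac{\e\ln N}{np}+\frac{\e^{3/2}\sqrt{\ln N}}{n\sqrt{pL}}
+\frac{\e^2}{n^2L}\cdot\frac{\ln N}{\ln(e+\omega)},
\qquad
\omega=\min\left\{\frac{p\e}{nL},\sqrt{\frac{p\e\ln N}{n^2L}}\right\}.
\end{equation}
Up to logarithms, the first term dominates for $\e\le L/p$, the third for $\e\ge n^2L/p$, and the second in between. For example, take many simplices of bounded dimension and a constant accuracy per simplex. Then \eqref{eq:old} allows an error of order $L/n$, while the true level is of order $L\sqrt{n\ln N}$ as long as $\ln N\le n$.

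\subsection*{Related Work}

Limits on the error in function values go back to \cite{NY}, and lower bounds on the cube were proved in \cite{SV}. Random walks for nearly log-concave densities \cite{AK,BLNR} show that an error of order $\e/d$ is admissible in dimension $d$. For Lipschitz functions in the Euclidean setup, \cite{RL} identified the threshold $\max\{\e^2/\sqrt d,\e/d\}$ for polynomial budgets, up to logarithms.

If the gradient is $L$-Lipschitz in the Euclidean norm and the solution is at distance $R$, randomized smoothing tolerates an error of order $\e^{3/2}/(R\sqrt{dL})$; see the survey \cite{survey}. In its discussion of Lipschitz problems, the survey notes the absence of a lower bound for the $\ell_1$ setup. The work closest to ours is \cite{PPTG}. It bounds the admissible error from above for several Euclidean classes, including smooth ones, with explicit dependence on the budget. Highly smooth functions are treated in \cite{Log}. In these papers the impossibility bounds are compared with the guarantees of methods up to factors logarithmic in the budget.

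The first two terms in \eqref{eq:three} have the Euclidean form with $d=np$ and $R=\sqrt n$. The Euclidean lower bounds do not imply them, since a random direction of length $\sqrt n$ does not fit into a product of large simplices. Indeed, the third term can be much larger than both. To our knowledge, the following parts of our result are new: the lower bound on products of simplices, the optimality of the third term, and methods that match the lower bound up to a constant for all large budgets.

\subsection*{Our Approach and Contributions}

For the lower bound we use the scheme of \cite{SV,RL}: at any given point, a random objective is very likely to be within $\Delta$ of one fixed function. The difficulty on simplices is that a method can enumerate coordinates and put a large mass on those it tests. Our objective is the convex envelope of the minimum of two Huber functions, one placed at the center and one at a hidden sparse point. The bounded slope limits the information in each correctly guessed coordinate, so the values have Poisson-type tails.

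Two methods match this bound. The first is a conditional gradient method \cite{FW}. It draws one sample of Poisson perturbations and reweights it to evaluate a step towards each of the $p^n$ vertices. The second moment of the weights has the same exponent as the tails in the lower bound. The second method is a random walk on a grid. We find a Lyapunov function for it, so that no mixing estimate is needed.

Several tools are borrowed. Random rounding to a grid is Maurey's argument \cite{Pisier}, and the reweighting identity is a case of Mecke's formula \cite{LP}. The stability of hitting times under bounded perturbations was used in \cite{ZLC} and goes back to \cite{HS}. Our method with feasible queries uses the fixed-share update \cite{HW}. It cancels the bias by a negative term in the regret, an idea known from bandit problems \cite{LLWZ}.

Our results are the following.
\begin{itemize}
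\item We prove a lower bound for all randomized methods (Theorem~\ref{Th:low}). It holds even if the full gradient is $L$-Lipschitz in the Euclidean norm.
\item We match its exponent up to an absolute constant (Theorem~\ref{Th:main}). This result counts oracle calls only. One of the two methods evaluates the objective outside the feasible set and enumerates all vertices.
\item Given a bound on the gradient, we attain \eqref{eq:three} without its logarithmic factors in polynomial time, using feasible points only (Corollary~\ref{Cor:poly}).
\item We show that the method of \cite{DGTZ} keeps its accelerated rate for $\Delta$ of order $\e^2/(n^2L)$. For $p\ge(n^2L/\e)^2$, this level is optimal for polynomial budgets (Corollary~\ref{Cor:acc}).
\end{itemize}

Section~\ref{S:prel} fixes the setting. Section~\ref{S:low} proves the lower bound, and Section~\ref{S:up} presents the matching methods. Section~\ref{S:feas} deals with feasible queries, and Section~\ref{S:appl} derives the corollaries.

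\section{Preliminaries}\label{S:prel}

\subsection{Notation}

Let $n\ge1$ and $p\ge2$. A vector $x\in\R^{np}$ has blocks $x^{(i)}\in\R^p$ and coordinates $x_{ij}$. The coordinate vectors are $e_{ij}$, and $[p]=\{1,\dots,p\}$. The feasible set is
\[
Q=\Big\{x\in\R^{np}_+:\ \sum_{j=1}^px_{ij}=1,\ i=1,\dots,n\Big\}.
\]
Its center $\bar x$ has all coordinates equal to $1/p$. Its vertices are $u_w=\sum_ie_{iw_i}$, where $w\in[p]^n$. We write $\nabla_if$ for the $i$-th block of the gradient, and $(a)_m=a(a-1)\cdots(a-m+1)$.

The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We often use the inequality $\ln(1+ax)\ge a\ln(1+x)$, valid for $a\in[0,1]$ and $x\ge0$.

\subsection{Problem Statement and Assumptions}

We consider the problem $\min_{x\in Q}f(x)$, with optimal value $f_*$ and an optimal point $x^*$.

\begin{assumption}[Smoothness]\label{A:S}
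The function $f:\R^{np}\to\R$ is convex and differentiable. For all $x$, all $i$, and all $h$ supported in block $i$,
\[
\|\nabla_if(x+h)-\nabla_if(x)\|_\infty\le L\|h\|_1 .
\]
\end{assumption}

\begin{assumption}[Inexact Oracle]\label{A:O}
At any $x\in\R^{np}$, the oracle returns $\tf(x)$, where $\tf$ is a fixed function with $|\tf-f|\le\Delta$ everywhere.
\end{assumption}

\begin{assumption}[Range of Parameters]\label{A:R}
We have $0<4\Delta\le\e\le nL/512$.
\end{assumption}

These assumptions are in force throughout the paper. An \emph{$\e$-solution} is a point $x\in Q$ with $f(x)-f_*\le\e$. A method knows $n,p,L,\Delta,\e$, and may be randomized and adaptive. We denote by $N_*$ the least number of oracle calls with which some method finds an $\e$-solution with probability at least $1/2$ for every pair $(f,\tf)$ as above. We put
\begin{equation}\label{eq:par}
K=\frac{nL}{\e},\qquad t=\frac{\Delta}{\e},\qquad M=\lceil16K\rceil,\qquad
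H=nKt\,\ln\Big(1+p\min\Big\{t,\frac1K\Big\}\Big).
\end{equation}
Thus $K\ge512$, $t\le1/4$, $M\le17K$ and $nL/M\le\e/16$.

\begin{lemma}\label{Lm:avg}
For all $x,h\in\R^{np}$,
\begin{equation}\label{eq:sm}
f(x+h)\le f(x)+\la\nabla f(x),h\ra+\frac L2\|h\|_1^2 .
\end{equation}
If $\xi_1,\dots,\xi_m$ are independent centered random vectors with finite second moments, then
\begin{equation}\label{eq:avg}
f(x)\le\E f\Big(x+\sum_l\xi_l\Big)\le f(x)+\frac L2\sum_l\E\|\xi_l\|_1^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $h$ is a multiple of a coordinate vector, \eqref{eq:sm} follows by integrating Assumption~\ref{A:S}. Any $h\neq0$ is a convex combination of the vectors $\operatorname{sign}(h_{ij})\|h\|_1e_{ij}$, so convexity gives the general case. The left inequality in \eqref{eq:avg} is Jensen's. For the right one, add the vectors $\xi_l$ one at a time and apply \eqref{eq:sm}. The linear terms have mean zero.
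\end{proof}

The linear part of $f$ may be arbitrarily large. The next lemma allows us to remove it.

\begin{lemma}\label{Lm:start}
With $np+1$ oracle calls, one can find an affine function $a$ and a vertex $x_0$ of $Q$ such that
\begin{equation}\label{eq:aff}
|\tf(x)-a(x)|\le\frac{nL}2\big(1+\|x-\bar x\|_1\big)^2\quad\text{for all }x,
\qquad f(x_0)-f_*\le9n^3L .
\end{equation}
\end{lemma}

\begin{proof}
Let $a$ interpolate $\tf$ at $\bar x$ and at the points $\bar x+e_{ij}$. Then $\|\nabla a-\nabla f(\bar x)\|_\infty\le2\Delta+L/2$. Put $\rho=\|x-\bar x\|_1$. By \eqref{eq:sm}, both $|f(x)-a(x)|$ and $|\tf(x)-a(x)|$ are at most
\[
2\Delta+(2\Delta+L/2)\rho+L\rho^2/2\le nL(1+\rho)^2/2,
\]
where we used $2\Delta\le nL/2$. On $Q$ we have $1+\rho\le3n$, so it suffices to let $x_0$ be a vertex minimizing $a$.
\end{proof}

\section{Lower Complexity Bound}\label{S:low}

We first construct hard functions for $m$ blocks of size $q$, with one hidden coordinate in each block. Then we pack several such blocks into each simplex. In the next lemma, $u_w$ and $\bar x$ denote the vertices and the center of the product of $m$ simplices in $\R^q$.

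\begin{lemma}\label{Lm:hard}
Let $m\ge1$ and $q\ge2$ be integers, $0<\eta\le1/128$ and $0<r\le1$. There are convex functions $\phi_w$ on $\R^{mq}$, indexed by $w\in[q]^m$, and a function $g$ with the following properties.
\begin{enumerate}
\item The gradient of $\phi_w$ is $2$-Lipschitz in the Euclidean norm, $\|\nabla\phi_w\|_\infty\le1$, and $\phi_w(u_w)\le-m\eta$.
\item Let $x\in\R^{mq}$ be fixed and $w$ be uniformly random. With probability at least $1-4e^{-J}$, where $J=\frac{rm}{520}\ln(1+rq\eta)$, we have
\begin{equation}\label{eq:typ}
|\phi_w(x)-g(x)|\le16rm\eta^2\qquad\text{and}\qquad\phi_w(x)\ge-m\eta/8 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $B=m\eta$, $\tau=64\eta+1/q$ and $\theta_0=16\eta$. Then
\begin{equation}\label{eq:tau}
\tau\le1,\qquad\theta_0\le\min\{1/8,\ \tau/4\},\qquad\tau^2\ge256\eta/q .
\end{equation}
Write $z=x-\bar x$ and $v=u_w-\bar x$, so that $\E v=0$. Define
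\[
F(\theta)=\max_{\|y\|_\infty\le\tau}\Big\{\la y,z-\theta v\ra-\frac{2-\theta}4\|y\|_2^2\Big\}-\theta B,
\qquad
\phi_w(x)=\min_{0\le\theta\le1}F(\theta).
\]

1. The expression under the maximum is concave in $y$ and affine in $\theta$. By the minimax theorem,
\[
\phi_w(x)=\max_{\|y\|_\infty\le\tau}\{\la y,z\ra-\Psi(y)\},\qquad
\Psi(y)=\max\Big\{\tfrac12\|y\|_2^2,\ \tfrac14\|y\|_2^2+\la y,v\ra+B\Big\}.
\]
The function $\Psi$ is $\frac12$-strongly convex. Hence $\phi_w$ is convex, its gradient is $2$-Lipschitz, and $\|\nabla\phi_w\|_\infty\le\tau\le1$. At $x=u_w$ we have $F(1)=-B$. This proves the first statement.

2. Fix $x$ and let $A=\sum_{i,j}\min\{|z_{ij}|,\tau\}^2$. The function $F$ is convex, $F(\theta)\ge-\theta B$, and $F(0)$ does not depend on $w$. Let $\clip$ denote coordinate-wise truncation to $[-\tau,\tau]$. The maximizer in the definition of $F$ is unique, and
\begin{equation}\label{eq:der}
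F'(\theta)=-\la y_\theta,v\ra+\tfrac14\|y_\theta\|_2^2-B,\qquad
y_\theta=\clip\Big(\frac{2(z-\theta v)}{2-\theta}\Big).
\end{equation}

\emph{Concentration of the derivative.} Fix $\theta\in[0,1]$. For real $b$ and $s$, let
\[
\chi_b(s)=by+y^2/4,\qquad\text{where }y=\clip\big(2(s+b\theta)/(2-\theta)\big).
\]
Replacing $s$ by $0$ changes $y$ by at most $2\min\{|s|,\tau\}$. Therefore
\[
|\chi_b(s)-\chi_b(0)|\le(2|b|+\tau)\min\{|s|,\tau\}.
\]
With $\psi=\chi_{1/q-1}-\chi_{1/q}$, formula \eqref{eq:der} reads
\[
F'(\theta)=\sum_{i,j}\chi_{1/q}(z_{ij})+\sum_i\psi(z_{iw_i})-B,
\]
and $|\psi(s)-\psi(0)|\le4\min\{|s|,\tau\}$. So, up to a non-random term, $F'(\theta)$ is the sum of the independent variables $\psi(z_{iw_i})-\psi(0)$. They are bounded by $4\tau$ in absolute value, and their second moments sum to at most $16A/q$.

Let $X_\theta=|F'(\theta)-\E F'(\theta)|$, and let $A'\ge A$ be positive. Bennett's bound on the moment generating function \cite[Theorem 2.9]{BLM}, applied with both signs, gives
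\[
\E e^{\lambda X_\theta}\le2\exp\Big(\frac{A'}{q\tau^2}\big(e^{4\lambda\tau}-1-4\lambda\tau\big)\Big),\qquad\lambda\ge0 .
\]
By Jensen's inequality, the same bound holds for $\bar X=\theta_0^{-1}\int_0^{\theta_0}X_\theta\,d\theta$. We optimize over $\lambda$ and use $(1+y)\ln(1+y)-y\ge\frac y2\ln(1+y)$. For $X=X_\theta$ or $X=\bar X$, and any $s>0$, this gives
\begin{equation}\label{eq:ben}
\PP(X\ge s)\le2\exp\Big(-\frac s{8\tau}\ln\Big(1+\frac{q\tau s}{4A'}\Big)\Big).
\end{equation}

We also note that
\begin{equation}\label{eq:J}
\frac{rB}{8\tau}\ln\Big(1+\frac{rq\tau}{32}\Big)\ge J .
\end{equation}
If $q\eta\ge1$, this follows from $64\eta\le\tau\le65\eta$. If $q\eta<1$, then $rq\tau/32\le65/32$. Since $\ln(1+y)\ge y/2$ on $[0,65/32]$, the left side of \eqref{eq:J} is then at least $r^2mq\eta/512\ge J$.

\emph{Points with $A\ge8B$.} Here we define $g(x)=F(0)\ge0$. The vector $y_0=\clip(z)$ is not random, so $\E F'(0)=A/4-B\ge A/8$. Apply \eqref{eq:ben} with $A'=A$ and $s=A/8\ge B$. By \eqref{eq:J}, we have $F'(0)\ge0$ with probability at least $1-2e^{-J}$. In that event $\phi_w(x)=g(x)$, and \eqref{eq:typ} holds.

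\emph{Points with $A<8B$.} Here we define $g(x)=\min_{0\le\theta\le\theta_0}\E F(\theta)$. We claim that $\E F'(\theta_0)\ge B$. The vector $y^\circ=\clip(2z/(2-\theta_0))$ is not random, so \eqref{eq:der} gives
\[
\E F'(\theta_0)\ge\E\la y^\circ-y_{\theta_0},v\ra-B .
\]
Truncation is monotone, so every coordinate contributes a non-negative amount to this inner product. Consider a coordinate $(i,w_i)$ with $|z_{iw_i}|\le\tau/4$. By \eqref{eq:tau}, neither vector is truncated there. This coordinate therefore contributes at least $\theta_0(1-1/q)^2\ge4\eta$.

The number of coordinates with $|z_{ij}|>\tau/4$ is at most $16A/\tau^2\le mq/2$, again by \eqref{eq:tau}. Thus, in expectation, at least $m/2$ blocks contribute $4\eta$ or more. This gives $\E F'(\theta_0)\ge2m\eta-B=B$, as claimed.

Now apply \eqref{eq:ben} with $A'=8B$ and $s=rB$. By \eqref{eq:J}, with probability at least $1-4e^{-J}$ both $X_{\theta_0}<rB$ and $\bar X<rB$. The first inequality gives $F'(\theta_0)>0$. Hence the minimum of $F$ is attained on $[0,\theta_0]$, and $\phi_w(x)\ge-\theta_0B\ge-B/8$. Since $F(0)$ is not random, the second inequality gives $|F-\E F|\le\theta_0rB=16rm\eta^2$ on $[0,\theta_0]$. This proves \eqref{eq:typ}.
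\end{proof}

\begin{theorem}\label{Th:low}
Let Assumptions~\ref{A:S}--\ref{A:R} hold, and let $H$ be given by \eqref{eq:par}. Then $N_*+1\ge\frac18e^{cH}$. The bound remains true for the subclass of objectives whose gradient is $L$-Lipschitz in the Euclidean norm and satisfies $\|\nabla f\|_\infty\le L$.
\end{theorem}

\begin{proof}
Let $\sigma=tK/128$ and $k=\max\{1,\lfloor\min\{\sigma,p/2\}\rfloor\}$. We apply Lemma~\ref{Lm:hard} with
\[
m=nk,\qquad q=\lfloor p/k\rfloor,\qquad
\eta=\max\Big\{\frac{4k}K,\frac t{32}\Big\},\qquad
r=\frac t{32\eta}=\min\Big\{1,\frac\sigma k\Big\}.
\]
Clearly, $q\ge\max\{2,p/(2k)\}$. Also $\eta\le1/128$, because $t\le1/4$, $K\ge512$, and either $k=1$ or $k\le\sigma$.

Let $\Pi:\R^{np}\to\R^{mq}$ keep the first $kq$ coordinates of each block and split them into $k$ blocks of size $q$. Put
\[
b=\frac{2\e}{m\eta},\qquad f_w(x)=b\,\phi_w(k\Pi x),\qquad\tilde g(x)=b\,g(k\Pi x).
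\]
The gradient of $f_w$ is Lipschitz in the Euclidean norm with constant $2bk^2=4kL/(K\eta)\le L$. This implies Assumption~\ref{A:S}. Moreover, $\|\nabla f_w\|_\infty\le bk\le L$. The vector $u_w/k$, padded with zeros, belongs to $Q$, so $\min_Qf_w\le-2\e$. By \eqref{eq:typ}, for each fixed $x$, with probability at least $1-4e^{-J}$,
\begin{equation}\label{eq:typ2}
|f_w(x)-\tilde g(x)|\le32r\eta\e=\Delta\qquad\text{and}\qquad f_w(x)\ge-\e/4 .
\end{equation}

Let the oracle $\tf_w$ equal $\tilde g$ wherever $|f_w-\tilde g|\le\Delta$, and equal $f_w$ elsewhere. Take a method with $N$ calls, fix its random seed, and run it with the oracle $\tilde g$. Its queries and its output are at most $N+1$ points that do not depend on $w$. If \eqref{eq:typ2} holds at all of them, the run with the oracle $\tf_w$ is the same, and its output is not an $\e$-solution. So the success probability, averaged over $w$, is at most $4(N+1)e^{-J}$. Hence $N_*+1\ge e^J/8$.

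It remains to check that $J\ge cH$. By the choice of parameters,
\[
J\ge\frac n{520}\min\{k,\sigma\}\ln\Big(1+\frac{pt}{64k}\Big).
\]
If $\sigma\le1$, then $k=1$ and $J\ge c\,nKt\ln(1+pt)$. If $1<\sigma\le p/2$, then $\sigma/2\le k\le\sigma$ and $J\ge c\,nKt\ln(1+p/K)$. If $\sigma>p/2$, then $p/3\le k\le p/2$ and $J\ge c\,npt\ge c\,nKt\ln(1+p/K)$. In each case $J\ge cH$.
\end{proof}

\section{Randomized Methods Matching the Lower Bound}\label{S:up}

Both methods of this section start from a vertex $x_0$ of $Q$ and a number $R\ge f(x_0)-f_*$. By Lemma~\ref{Lm:start}, we can take $R=9n^3L$.

\subsection{Reweighted Conditional Gradient Method}

In this subsection we assume that $8M\Delta\le\e$. Put
\[
D=\lceil8nMt\rceil\in\{1,\dots,n\},\qquad s=\frac D{nM},\qquad\nu=\frac{nM}p .
\]
Then $8t\le s\le1/M$ and $D/\nu=ps$. Let $Z\in\R^{np}$ have independent Poisson coordinates with mean $M/p$, and let $\zeta=Z/M-\bar x$. For $w\in[p]^n$, define
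\[
\Lambda_w=\la Z,u_w\ra,\qquad W_w=\nu^{-D}(\Lambda_w)_D .
\]
Let $Y_w^m$ be the sum of $m$ independent vectors, each uniform on $\{e_{1w_1},\dots,e_{nw_n}\}$ and independent of $Z$. The next lemma shows that multiplication by $W_w$ has the same effect on expectations as a shift of $Z$ by $Y_w^D$.

\begin{lemma}\label{Lm:mecke}
For every function $\varphi$ of at most polynomial growth,
\[
\E\,W_w\varphi(Z)=\E\,\varphi(Z+Y_w^D),\qquad
\E\,W_w^2\varphi(Z)^2\le(1+ps)^D\max_{m\le2D}\E\,\varphi(Z+Y_w^m)^2 .
\]
\end{lemma}

\begin{proof}
The Poisson law satisfies $\E Z_{ij}\varphi(Z)=(M/p)\,\E\varphi(Z+e_{ij})$. Summing over the coordinates $(i,w_i)$ gives $\E\Lambda_w\varphi(Z)=\nu\,\E\varphi(Z+Y_w^1)$. Apply this identity to $(\Lambda_w-1)_{m-1}\varphi$ and use induction on $m$. We obtain
\[
\E(\Lambda_w)_m\varphi(Z)=\nu^m\,\E\varphi(Z+Y_w^m),
\]
which for $m=D$ is the first claim.

Counting pairs of ordered $D$-tuples of distinct elements by the size of their intersection gives
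\[
(\Lambda_w)_D^2=\sum_{l=0}^D\binom Dl^2l!\,(\Lambda_w)_{2D-l}.
\]
Hence $\E W_w^2\varphi(Z)^2=\sum_l\binom Dl^2l!\,\nu^{-l}\,\E\varphi(Z+Y_w^{2D-l})^2$. Since $\binom Dll!\le D^l$, the coefficients sum to at most $(1+D/\nu)^D$.
\end{proof}

\begin{algo}[Reweighted Conditional Gradient Method]\label{Alg:CG}
Take $x_0$ and $a$ from Lemma~\ref{Lm:start}, and set
\[
T=\Big\lceil\frac1s\ln\frac{8(R+\e)}\e\Big\rceil,\qquad
B_1=\lceil8\ln(2Tp^n)\rceil,\qquad
B_2=\Big\lceil\frac{2500\,n^6L^2(1+ps)^D}{(s\e/8)^2}\Big\rceil .
\]
For $k=0,\dots,T-1$, do the following.
\begin{enumerate}
\item Draw $B_1$ groups of $B_2$ independent copies of $Z$. For each copy, call the oracle at $(1-s)x_k+\zeta$.
\item For each $w\in[p]^n$, let $\hat G(w)$ be a median of the $B_1$ group averages of
\[
X_w=W_w\cdot(\tf-a)\big((1-s)x_k+\zeta\big)+a\big((1-s)x_k+su_w\big).
\]
\item Choose $w$ minimizing $\hat G(w)$, and set $x_{k+1}=(1-s)x_k+su_w$.
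\end{enumerate}
Output $x_T$.
\end{algo}

\begin{theorem}\label{Th:CG}
Let Assumptions~\ref{A:S}--\ref{A:R} hold and $8M\Delta\le\e$. Then Algorithm~\ref{Alg:CG} finds an $\e$-solution with probability at least $1/2$. It makes at most $(npK)^C(1+ps)^D$ oracle calls.
\end{theorem}

\begin{proof}
The bound on the number $np+1+TB_1B_2$ of calls follows from $s\ge1/(nM)$. Let $F(x)=\E f(x+\zeta)$. This function is convex and inherits property \eqref{eq:avg} from $f$. The coordinates of $\zeta$ are independent and centered, with variance $1/(Mp)$. Hence, by \eqref{eq:avg},
\begin{equation}\label{eq:Ff}
f\le F\le f+\frac{nL}{2M}\le f+\frac\e{32}.
\end{equation}

Condition on $x_k$. Put $y=(1-s)x_k$ and $G(w)=\E F(y+Y_w^D/M)$. Note that $\E Y_w^D/M=su_w$. By Lemma~\ref{Lm:mecke}, and since $a$ is affine,
\[
\E X_w=\E\tf(y+\zeta+Y_w^D/M),\qquad\text{so}\qquad|\E X_w-G(w)|\le\Delta\le s\e/8 .
\]

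We next bound the variance. For $m\le2D$,
\[
1+\|y+\zeta+Y_w^m/M-\bar x\|_1\le5n+\|Z\|_1/M .
\]
The variable $\|Z\|_1$ is Poisson with mean $nM\ge1$, so $\E\|Z\|_1^4\le15(nM)^4$. By Minkowski's inequality, the right side has fourth moment at most $(7n)^4$. Now \eqref{eq:aff} and Lemma~\ref{Lm:mecke} give $\operatorname{Var}X_w\le625\,n^6L^2(1+ps)^D$.

By Chebyshev's inequality, each group average is within $s\e/8$ of $\E X_w$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-B_1/8}\le1/(2Tp^n)$. Thus, with probability at least $1/2$,
\begin{equation}\label{eq:est}
|\hat G(w)-G(w)|\le s\e/4\qquad\text{for all $w$ and all iterations.}
\end{equation}

The vector $Y_w^D/M-su_w$ is a sum of $D$ independent centered vectors of $\ell_1$-norm at most $2/M$. By \eqref{eq:avg},
\[
F(y+su_w)\le G(w)\le F(y+su_w)+\frac{2nLs}M .
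\]
Draw the indices $w_i$ independently from the distributions $x^{*(i)}$. Applying \eqref{eq:avg} to the $n$ blocks of $s(u_w-x^*)$ gives $\E_wF(y+su_w)\le F(y+sx^*)+2nLs^2$. Since $s\le1/M$ and $4nL/M\le\e/4$, convexity yields
\[
\min_wG(w)\le(1-s)F(x_k)+sF(x^*)+s\e/4 .
\]
In the event \eqref{eq:est}, we have $F(x_{k+1})\le\min_wG(w)+s\e/2$. Therefore
\[
F(x_{k+1})-F(x^*)\le(1-s)\big(F(x_k)-F(x^*)\big)+\tfrac34s\e .
\]
Iterating this inequality and using \eqref{eq:Ff}, we get
$f(x_T)-f_*\le e^{-sT}(R+\e)+\frac34\e+\frac1{32}\e\le\e$.
\end{proof}

\subsection{Random Block-Coordinate Walk}

For larger errors we use a walk on the grid $\Omega=\{x\in Q:Mx\in\mathbb Z^{np}\}$. Each step moves a mass of $1/M$ inside one block. Put
\[
\kappa=\ln(1+p/M),\qquad\beta=8nM\kappa/\e .
\]

\begin{algo}[Random Block-Coordinate Walk]\label{Alg:RW}
Set
\[
T=\big\lceil nM^3e^{4\beta\Delta}\big(nM\ln p+\beta(R+2\Delta)+1\big)\big\rceil .
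\]
Start from $x=x_0$ and repeat the following $T$ times.
\begin{enumerate}
\item Choose a block $i$ uniformly, and then an index $j$ with probability $x_{ij}$. Set $z=x-e_{ij}/M$, and $c_l=Mz_{il}+1$ for $l\in[p]$.
\item Choose $l\in[p]$ with probability proportional to $c_l\exp(-\beta\tf(z+e_{il}/M))$. Set $x=z+e_{il}/M$.
\end{enumerate}
Output the visited point with the smallest value of $\tf$.
\end{algo}

We first study the walk that uses $f$ in place of $\tf$. Let $P$ be its transition matrix. Let $h_m=1+\frac12+\dots+\frac1m$, with $h_0=0$, and define
\[
\mathcal B=\{x\in\Omega:f(x)-f_*>\e/2\},\qquad
\Phi(x)=\beta(f(x)-f_*)+M\sum_{i,j}x^*_{ij}\big(h_M-h_{Mx_{ij}}\big).
\]
The function $\Phi$ is non-negative on $\Omega$ and positive on $\mathcal B$.

\begin{lemma}\label{Lm:drift}
For all $x\in\mathcal B$, we have $P\Phi(x)\le(1-\lambda)\Phi(x)$, where $\lambda=1/(nM^3)$.
\end{lemma}

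\begin{proof}
Condition on $i$ and $j$. Write $f_l=f(z+e_{il}/M)$, and let $r_l=c_le^{-\beta f_l}/\Sigma$ be the probability of choosing $l$, where $\Sigma$ is the normalizing sum. Then $\beta f_l=\ln(c_l/r_l)-\ln\Sigma$. By Jensen's inequality,
\[
\sum_lr_l\ln\frac{c_l}{r_l}\le\ln\sum_lc_l\le\ln M+\kappa .
\]
Using this and $\ln y\le y-1$, we obtain
\begin{equation}\label{eq:gibbs}
\beta\sum_lr_lf_l-\beta\sum_lx^*_{il}f_l
\le\kappa+\sum_lx^*_{il}\ln\frac{Mr_l}{c_l}
\le\kappa-1+M\sum_l\frac{x^*_{il}r_l}{c_l}.
\end{equation}

Now consider the second term of $\Phi$. The passage from $x$ to $z$ increases it by $x^*_{ij}/x_{ij}$, whose mean over $j$ is at most $1$. The passage from $z$ to the new point decreases it, on average over $l$, by $M\sum_lx^*_{il}r_l/c_l$. In expectation, these two changes offset the last two terms in \eqref{eq:gibbs}. By \eqref{eq:sm},
\[
f_l\le f(x)+\la\nabla f(x),e_{il}-e_{ij}\ra/M+2L/M^2 .
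\]
Averaging over $i$ and $j$, and using convexity, we get
\[
P\Phi(x)-\Phi(x)\le\kappa+\frac\beta{nM}\Big(\la\nabla f(x),x^*-x\ra+\frac{2nL}M\Big)
\le-\frac\beta{nM}\Big(f(x)-f_*-\frac\e4\Big).
\]

Let $x\in\mathcal B$. Then the right side is at most $-\beta(f(x)-f_*)/(2nM)$. Since $\kappa\ge1/M$, we also have $\beta(f(x)-f_*)\ge4n$. The second term of $\Phi$ is at most $nM^2$. Hence
\[
\Phi(x)\le(1+M^2/4)\,\beta(f(x)-f_*)\le\tfrac12M^2\beta(f(x)-f_*),
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{Th:RW}
Let Assumptions~\ref{A:S}--\ref{A:R} hold. Then Algorithm~\ref{Alg:RW} finds an $\e$-solution with probability at least $1/2$. It makes $pT$ oracle calls, all at points of $Q$.
\end{theorem}

\begin{proof}
Let $\pi=e^{-\beta f}$ on $\Omega$. For distinct points $x=z+e_{ij}/M$ and $x'=z+e_{il}/M$,
\begin{equation}\label{eq:rev}
\pi(x)P(x,x')=\frac{c_jc_l}{nM}\cdot\frac{e^{-\beta f_j}e^{-\beta f_l}}{\sum_mc_me^{-\beta f_m}} .
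\end{equation}
This expression is symmetric in $j$ and $l$, so $P$ is reversible with respect to $\pi$.

Let $P_{\mathcal B}$ be the restriction of $P$ to $\mathcal B\times\mathcal B$. By Lemma~\ref{Lm:drift}, $P_{\mathcal B}\Phi\le(1-\lambda)\Phi$ on $\mathcal B$, where $\Phi>0$. Hence the spectral radius of $P_{\mathcal B}$ is at most $1-\lambda$. It follows that, for every $\varphi$ vanishing outside $\mathcal B$,
\begin{equation}\label{eq:dir}
\frac12\sum_{x,x'\in\Omega}\pi(x)P(x,x')\big(\varphi(x)-\varphi(x')\big)^2\ge\lambda\sum_{x\in\Omega}\pi(x)\varphi(x)^2 .
\end{equation}

Let $\tilde\pi$ and $\tilde P$ be the same objects for $\tf$. The passage from $f$ to $\tf$ decreases \eqref{eq:rev} by a factor of at most $e^{3\beta\Delta}$, and increases $\pi$ by a factor of at most $e^{\beta\Delta}$. So \eqref{eq:dir} holds for $\tilde\pi$ and $\tilde P$ with the constant $\tilde\lambda=\lambda e^{-4\beta\Delta}$.

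The matrix $\tilde P_{\mathcal B}$ is self-adjoint in $L^2(\tilde\pi)$ and has non-negative entries. Its norm therefore equals its largest eigenvalue, which is at most $1-\tilde\lambda$. If $x_0\in\mathcal B$, the probability that the walk stays in $\mathcal B$ for $T$ steps is
\[
\big((\tilde P_{\mathcal B})^T\mathbf 1\big)(x_0)\le e^{-\tilde\lambda T}\sqrt{\tilde\pi(\Omega)/\tilde\pi(x_0)}\le e^{-1}.
\]
Here we used $|\Omega|\le p^{nM}$, which gives $\ln(\tilde\pi(\Omega)/\tilde\pi(x_0))\le nM\ln p+\beta(R+2\Delta)$. Once a point outside $\mathcal B$ has been visited, the residual of the output is at most $\e/2+2\Delta\le\e$.
\end{proof}

\subsection{Oracle Complexity}

\begin{theorem}\label{Th:main}
There are absolute constants $c,C>0$ such that, under Assumptions~\ref{A:S}--\ref{A:R},
\[
\tfrac18e^{cH}-1\le N_*\le(npK)^Ce^{CH},\qquad
H=\frac{n^2L\Delta}{\e^2}\ln\Big(1+p\min\Big\{\frac\Delta\e,\frac\e{nL}\Big\}\Big).
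\]
\end{theorem}

\begin{proof}
The left inequality is Theorem~\ref{Th:low}.

Suppose that $8Mt\le1$. Then $H=nKt\ln(1+pt)$, and we apply Theorem~\ref{Th:CG}. If $D=1$, then $(1+ps)^D\le1+p$. Otherwise, $D\le16nMt$ and $s\le16t$, so
\[
D\ln(1+ps)\le256\,nMt\ln(1+pt)\le CH .
\]

Suppose that $8Mt>1$. Then $\min\{t,1/K\}\ge1/(136K)$, and we apply Theorem~\ref{Th:RW} with the starting point from Lemma~\ref{Lm:start}. We have $4\beta\Delta=32\,nMt\ln(1+p/M)\le CH$. The other factors in the number of calls are polynomial in $n$, $p$ and $K$.
\end{proof}

\section{Extension for Feasible Queries}\label{S:feas}

Algorithm~\ref{Alg:CG} leaves $Q$ and enumerates $p^n$ vertices. In this section we give a method that does neither, at the price of logarithmic factors in the admissible error for polynomial budgets. We need one more assumption.

\begin{assumption}[Bounded Gradient]\label{A:G}
We know a number $G\ge L$ such that $\|\nabla f\|_\infty\le G$ on $Q$.
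\end{assumption}

The method takes finite differences at a randomly rounded point. Near the boundary of $Q$, rounding averages out the error poorly. A small shift towards the center compensates for this.

\begin{algo}[Entropy Descent with Random Rounding]\label{Alg:ED}
Set $x_0=\bar x$ and
\[
\Gamma=2G+2M\Delta,\quad\mu=\frac\e{24np},\quad\alpha=\frac\e{8n\Gamma^2},\quad
\gamma=\alpha p\mu,\quad T=\Big\lceil\frac{16n\ln p}{\alpha\e}\Big\rceil .
\]
For $k=0,\dots,T-1$, do the following with $x=x_k$.
\begin{enumerate}
\item In each block $i$, draw independent indices $j_{i1},\dots,j_{iM}$ from $x^{(i)}$. Set $\hat x=\frac1M\sum_{i,m}e_{i,j_{im}}$.
\item For all $i$ and $l$, compute $g_{il}=M\big(\tf(\hat x+(e_{il}-e_{i,j_{i1}})/M)-\tf(\hat x)\big)$.
\item Set $y_{il}=x_{il}e^{-\alpha g_{il}}\big/\sum_jx_{ij}e^{-\alpha g_{ij}}$ and $x_{k+1}=(1-\gamma)y+\gamma\bar x$.
\end{enumerate}
Output $\frac1T\sum_{k=0}^{T-1}x_k$.
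\end{algo}

\begin{theorem}\label{Th:feas}
Let Assumptions~\ref{A:S}--\ref{A:G} hold, and let
\begin{equation}\label{eq:feas}
\Delta\le\max\Big\{\frac\e{7\sqrt{npM}},\ \frac\e{16nM}\Big\}.
\end{equation}
Then the output of Algorithm~\ref{Alg:ED} has expected residual at most $\e/2$. The method makes $(np+1)T$ oracle calls, all at points of $Q$.
\end{theorem}

\begin{proof}
Let $S(x)=\sum_{i,j}x^*_{ij}/x_{ij}$, and condition on $x=x_k$. Redrawing $j_{i1}$ from $x^{(i)}$ does not change the law of $\hat x$, so $\E\la g,x\ra=0$. Write $g=g'+g''$, where $g'$ is computed from $f$ and $g''$ from the error $\delta=\tf-f$.

By symmetry, the conditional mean of $\sum_ie_{i,j_{i1}}$ given $\hat x$ is $\hat x$. So \eqref{eq:sm}, convexity and Jensen's inequality give
\[
\E\la g',x^*\ra\le\E\la\nabla f(\hat x),x^*-\hat x\ra+\frac{2nL}M\le f_*-f(x)+\frac\e8 .
\]
For the error part, we change the law of $j_{i1}$ from $x^{*(i)}$ to $x^{(i)}$, and then use the symmetry of the $M$ indices:
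\[
\E\la g'',x^*\ra
=M\sum_i\E\,\delta(\hat x)\Big(\frac{x^*_{i,j_{i1}}}{x_{i,j_{i1}}}-1\Big)
=\E\,\delta(\hat x)\sum_{i,m}\Big(\frac{x^*_{i,j_{im}}}{x_{i,j_{im}}}-1\Big).
\]
The last sum has independent centered terms, and its variance is at most $MS(x)$. Hence
\[
\E\la g'',x^*\ra\le\Delta\sqrt{MS(x)}\le\mu S(x)+\frac{M\Delta^2}{4\mu}.
\]
We also have the trivial bound $\la g'',x^*\ra\le2nM\Delta$. Under \eqref{eq:feas}, one of these two bounds is at most $\mu S(x)+\e/8$. Therefore
\begin{equation}\label{eq:one}
f(x)-f_*\le\E\la g,x-x^*\ra+\mu S(x)+\e/4 .
\end{equation}

Let $\KL(x)=\sum_{i,j}x^*_{ij}\ln(x^*_{ij}/x_{ij})\ge0$. Since $\|g\|_\infty\le\Gamma$, Hoeffding's lemma, applied in each block, gives
\[
\alpha\la g,x_k-x^*\ra\le\KL(x_k)-\KL(y)+n\alpha^2\Gamma^2/2 .
\]
For $x^+=x_{k+1}$ we have $y_{ij}/x^+_{ij}=\big(1-\gamma/(px^+_{ij})\big)/(1-\gamma)$. Also $\gamma=\e^2/(192n^2\Gamma^2)\le1/2$. Thus
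\[
\KL(x_{k+1})-\KL(y)\le2n\gamma-\frac\gamma pS(x_{k+1})=\alpha\mu\big(2np-S(x_{k+1})\big).
\]
Add the last two inequalities, sum over $k$, take expectations and apply \eqref{eq:one}. The terms $S(x_k)$ with $1\le k<T$ cancel, while $S(x_0)=np$ and $\KL(x_0)\le n\ln p$. We obtain
\[
\frac1T\sum_{k=0}^{T-1}\big(\E f(x_k)-f_*\big)
\le\frac{n\ln p}{\alpha T}+\frac{n\alpha\Gamma^2}2+3np\mu+\frac\e4\le\frac\e2 .
\]
Convexity of $f$ completes the proof.
\end{proof}

\section{Examples of Applications}\label{S:appl}

\subsection{Admissible Error for a Given Budget}

Fix $\e\le nL/512$. Let $\Delta_*(N)$ be the supremum of those $\Delta\in(0,\e/4]$ for which $N_*\le N$, or zero if there are none.

\begin{corollary}\label{Cor:budget}
Let Assumptions~\ref{A:S}--\ref{A:R} hold, and let $\omega$ be as in \eqref{eq:three}. For $N\ge(npK)^C$, where $C$ is a sufficiently large absolute constant,
\begin{equation}\label{eq:budget}
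\Delta_*(N)\asymp\min\Big\{\e,\ \frac{\e^2}{n^2L}\cdot\frac{\ln N}{\ln(1+\omega)}\Big\}.
\end{equation}
The upper bound on $\Delta_*(N)$ holds for all $N\ge3$.
\end{corollary}

\begin{proof}
As a function of $t>0$, the exponent $H$ is continuous and increasing, and $H(bt)\ge bH(t)$ for $b\ge1$. Let $t_0$ solve $H(t_0)=\ln N$.

If $N_*\le N$ and $N\ge3$, Theorem~\ref{Th:main} gives $cH(t)\le\ln(8N+8)\le4\ln N$. So $t$ is at most a constant multiple of $t_0$. Conversely, let $C_1\ge1$ be the constant in the upper bound of that theorem. If $N\ge(npK)^{2C_1}$ and $t\le\min\{1/4,t_0/(2C_1)\}$, then $N_*\le N$. Thus $\Delta_*(N)\asymp\e\min\{1,t_0\}$.

It remains to compute $t_0$. It is the larger of the roots of the equations
\[
nKt\ln(1+p/K)=\ln N\qquad\text{and}\qquad nKt\ln(1+pt)=\ln N .
\]
The root of $x\ln(1+x)=y$ satisfies $x\asymp y/\ln(1+\sqrt y)$, as one checks separately for $y\le1$ and $y\ge1$. Apply this with $x=pt$ and $y=p\ln N/(nK)$. We obtain $t_0\asymp\ln N/(nK\ln(1+\omega))$.
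\end{proof}

\begin{remark}
Since $1/\ln(1+\omega)\asymp1/\omega+1/\ln(e+\omega)$, the second argument of the minimum in \eqref{eq:budget} has the same order as \eqref{eq:three}. For low-dimensional simplices, namely for $p\le K$, the exponent simplifies to $H\asymp np\min\{t,Kt^2\}$.
\end{remark}

\subsection{Polynomial-Time Methods}

\begin{corollary}\label{Cor:poly}
Let Assumptions~\ref{A:S}--\ref{A:G} hold, and denote
\[
\Delta_0=\max\Big\{\frac\e{np},\ \frac{\e^{3/2}}{n\sqrt{pL}},\ \frac{\e^2}{n^2L}\Big\}.
\]
\begin{enumerate}
\item If $\Delta\le\Delta_0/272$, an $\e$-solution can be found with probability at least $1/2$ using oracle calls at points of $Q$ only. The numbers of calls and of real arithmetic operations are polynomial in $n$, $p$, $K$ and $G/L$.
\item If a method with $N\ge3$ oracle calls, at arbitrary points, finds an $\e$-solution with probability at least $1/2$ on this class, then $\Delta\le C\Delta_0\ln N$.
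\end{enumerate}
\end{corollary}

\begin{proof}
1. If the maximum is attained by the first term, run Algorithm~\ref{Alg:RW} from any vertex with $R=2nG$. Then $4\beta\Delta\le32npt\le1$, and Theorem~\ref{Th:RW} applies. Otherwise, \eqref{eq:feas} holds because $M\le17K$. We then use Theorem~\ref{Th:feas} and Markov's inequality.

2. The functions in Theorem~\ref{Th:low} satisfy Assumption~\ref{A:G}. Hence the upper bound in \eqref{eq:budget} holds for this class. It remains to use $1/\ln(1+\omega)\le1+1/\omega$.
\end{proof}

\subsection{Accelerated Derivative-Free Block-Coordinate Descent}

We return to the method of \cite[Subsection 4.6]{DGTZ}, with entropy setup, starting point $\bar x$ and finite-difference step $2\sqrt{\Delta/L}$. Each iteration uses $p+1$ function values. In this subsection $x_k$, $y_k$, $u_k$ are the iterates of that method, and $V[u](x)=L\sum_{i,j}x_{ij}\ln(x_{ij}/u_{ij})$. We put
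\[
P_0^2=(1-1/n)(f(\bar x)-f_*)+V[\bar x](x^*).
\]
The first part of the next corollary rests on the fact that gradient errors do not accumulate on a bounded set, as in \cite{dA}.

\begin{corollary}\label{Cor:acc}
Let Assumptions~\ref{A:S}--\ref{A:R} hold.
\begin{enumerate}
\item For all $k\ge1$,
\[
\E f(x_k)-f_*\le\frac{4n^2P_0^2}{(k-1+2n)^2}+4n\sqrt{L\Delta}.
\]
In particular, the expected residual is at most $\e/2$ if $\Delta\le\e^2/(256n^2L)$ and $k\ge4nP_0/\sqrt\e$.
\item If $p\ge(nK)^2$ and $3\le N\le p^b$, then $\Delta_*(N)\le Cb\,\e^2/(n^2L)$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. The weights of the method satisfy $A_0=1-1/n$ and $A_{k+1}=A_k+\alpha_{k+1}$. By \cite[Lemma 5]{DGTZ}, $A_k\ge(k-1+2n)^2/(4n^2)$ for $k\ge1$. Take the full expectation in \cite[Lemma 4]{DGTZ} with $u=x^*$, and use convexity. This gives
\begin{align*}
A_{k+1}\E f(x_{k+1})-A_k\E f(x_k)\le{}&\alpha_{k+1}f_*+\E V[u_k](x^*)-\E V[u_{k+1}](x^*)\\
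&+\alpha_{k+1}n\,\E\la\xi,x^{*(i)}-u_{k+1}^{(i)}\ra .
\end{align*}
Here $i$ is the sampled block, and $\xi$ is the error of the finite-difference approximation of $\nabla_if(y_{k+1})$. For our step, $\|\xi\|_\infty\le2\sqrt{L\Delta}$. A simplex has $\ell_1$-diameter $2$, so the last term is at most $4\alpha_{k+1}n\sqrt{L\Delta}$. Summing over the iterations and dividing by $A_k$ proves the claim.

2. In this case $\omega\ge p^{1/4}$, so $\ln N/\ln(1+\omega)\le4b$. Apply Corollary~\ref{Cor:budget}.
\end{proof}

\section*{Conclusion}

We have found the exponent of the oracle complexity of noisy derivative-free minimization on a product of equal simplices, up to an absolute constant and an additive logarithmic term. The result holds for block-smooth convex objectives that can be evaluated on the whole space, in the range $4\Delta\le\e\le nL/512$. For high-dimensional simplices, the accelerated method of \cite{DGTZ} already tolerates errors of the optimal order, although condition \eqref{eq:old} does not show it. For low-dimensional simplices, other methods tolerate errors far above $\e^2/(n^2L)$.

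Three questions remain open. First, we have not optimized the polynomial factor in Theorem~\ref{Th:main}, and we do not know whether the accelerated number of oracle calls is compatible with the largest admissible error when $p$ is small. Second, we do not know whether the constant-factor formula \eqref{eq:budget} holds with feasible queries only. Third, blocks with different dimensions and Lipschitz constants may lie in different regimes, which seems to require a combination of Algorithms~\ref{Alg:CG} and~\ref{Alg:RW}.

\end{document}
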